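# Characteristic Sets and the Hardness of Inferring Finite Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera (1997) proved that context-free grammars, linear grammars and nondeterministic finite automata are not identifiable in the limit from polynomial time and data. His proofs use small representations that differ only on very long strings. We show that removing the long strings does not remove the obstacle. Unless the polynomial hierarchy collapses to $\mathrm{ZPP}^{\mathrm{NP}}$, acyclic nondeterministic automata are not identifiable in this model, although they accept only strings shorter than their number of states and are polynomially characterisable. This remains true if the learner may return any context-free grammar, or any multiple context-free grammar of bounded dimension and rank, and need only be correct up to a given length. A complexity assumption is unavoidable: identification is possible if the hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$. For learners with polynomial advice, it is possible exactly when $\mathrm{PH}\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$.

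**Keywords:** exact identification, grammatical inference, characteristic sets, polynomial hierarchy

## 1. Introduction and related work

A learner that receives well-chosen examples can do much more than one that receives arbitrary examples. Gold (1978) showed that deterministic finite automata can be inferred in polynomial time from any sample containing a small *characteristic set*. De la Higuera (1997) turned this into a criterion for arbitrary representation classes and related it to the teaching model of Goldman & Mathias (1996). His main result is that context-free grammars, linear grammars, simple deterministic grammars and nondeterministic automata do not meet the criterion.

All four proofs exhibit two small inequivalent representations that agree on every short string. No small sample separates them, so the running time of the learner plays no role. Angluin, Fisman & Shoval (2020) carried the same argument over to nondeterministic $\omega$-automata.

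Much subsequent work has treated these long strings as a defect of the definition. It has been proposed to let the data depend also on the thickness of the grammar, or on the size of a set of strings that exercises every rule; Eyraud, Heinz & Yoshinaka (2016) survey these proposals. One can also remove the long strings outright: give the learner a length $\ell$, allow data polynomial in $\ell$, and ask for correctness only up to length $\ell$. Do the classes then become identifiable?

To our knowledge the published lower bounds do not answer this question. The hardness of finding small consistent automata (Gold, 1978; Pitt & Warmuth, 1993) already holds for deterministic automata, which are identifiable. Cryptographic lower bounds (Angluin & Kharitonov, 1995) rely on a secret, whereas a characteristic set may spell out the whole target inside one of its strings (Parekh & Honavar, 2000). Fisman, Frenkel & Zilles (2023) and Angluin & Fisman (2024) distinguish the existence of small characteristic sets from efficient teaching and learning, using specially constructed classes.

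We answer the question negatively for three of de la Higuera's four classes; simple deterministic grammars are not treated. Section 2 fixes notation. Section 3 states the length-bounded criterion and shows that any negative answer needs a complexity assumption. In Section 4 we prove that, unless $\mathrm{PH}=\mathrm{ZPP}^{\mathrm{NP}}$, the following classes cannot be identified from polynomial time and data, even up to a given length:

- Acyclic nondeterministic automata, even with context-free or multiple context-free hypotheses.
- Nondeterministic finite automata.
- Linear grammars.
- Context-free grammars.

The proof constructs languages from which a witness for a $\Sigma_2^p$ statement can be recovered, given *any* small grammar for the language. Several ingredients come from earlier work. Exchanging parts of derivations is the method of the interchange lemma (Ogden, Ross & Winklmann, 1985) and of rectangle bounds for decomposable circuits (Bova et al., 2016). Recovering a key by linear algebra resembles traitor tracing (Boneh & Franklin, 1999). The final algorithm adapts the sampling argument of Cai (2007), combined with the pruning of self-reduction trees used for membership comparable sets (Ogihara, 1995).

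## 2. Definitions

The alphabet is $\{0,1\}$. The negative results hold for larger alphabets with the same proofs. A *sample for* a language $L$ is a finite set of strings, each labelled according to its membership in $L$. The size of a sample, or of a set of strings, is the sum of $|w|+1$ over its strings. The *density* of a subset of a finite set is the fraction of the set that it occupies.

We use the following classes, with the usual size measures.

- **NFA**: nondeterministic finite automata, possibly with several initial states.
- **ANFA**: the acyclic members of **NFA**.
- **LIN** and **CFG**: linear and context-free grammars.
- **MCFG**$_k$, for fixed $k\ge2$: non-erasing multiple context-free grammars of dimension and rank at most $k$ (Seki et al., 1991). Nonterminals generate tuples of at most $k$ strings. A rule builds a tuple by concatenating terminals and the components of at most $k$ tuples, using each component exactly once.

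One formalism lets us treat all these classes at once. A *decomposable grammar* on $N$ positions gives each nonterminal $X$ a nonempty *scope* $\langle X\rangle\subseteq\{1,\dots,N\}$. The scope of the start symbol contains all positions. The rules have two forms:

- $X\to0$ or $X\to1$, where $\langle X\rangle$ is a single position;
- $X\to YZ$, where $\langle X\rangle$ is the disjoint union of $\langle Y\rangle$ and $\langle Z\rangle$.

A derivation from $X$ is a binary tree with one leaf for each position of $\langle X\rangle$, and it assigns a bit to each of these positions. The start symbol thus generates a language $L(G)\subseteq\{0,1\}^N$. Scopes need not be intervals. These grammars are a notational variant of smooth circuits in decomposable negation normal form (Darwiche, 2001).

A representation class is *decomposable* if, from any member and $1^N$, a decomposable grammar for its strings of length $N$ can be computed in polynomial time.

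**Lemma 1.** *All the classes listed above are decomposable.*

The proof is in the Appendix.

Let $\varphi(z,x)$ be a Boolean circuit with $z\in\{0,1\}^n$. A *solution* of $\varphi$ is a string $z$ such that $\varphi(z,x)=1$ for every $x$. The problem $\mathrm{QSAT}_2$ asks whether $\varphi$ has a solution. We use four published results.

**Theorem 1.**

1. (Stockmeyer, 1976) *$\mathrm{QSAT}_2$ is $\Sigma_2^p$-complete.*
2. (Bshouty et al., 1996) *A deterministic algorithm with a $\Sigma_3^p$ oracle exactly learns circuits of size $\sigma$ on $i$ inputs in time polynomial in $\sigma$ and $i$, using equivalence queries whose hypotheses are circuits.*
3. (Bellare, Goldreich & Petrank, 2000) *With an NP oracle, a uniformly distributed satisfying assignment of a satisfiable circuit can be generated in expected polynomial time.*
4. (Naor & Naor, 1993) *In time polynomial in $\mu$ and $1/\varepsilon$ one can construct $v_1,\dots,v_M\in\mathbb F_2^\mu$ such that $\left|\frac1M\sum_p(-1)^{h\cdot v_p}\right|\le\varepsilon$ for every nonzero $h\in\mathbb F_2^\mu$.*

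## 3. Characteristic sets and bounded length

We first recall the original criterion.

**Definition 1** (de la Higuera, 1997). A class $\mathbf R$ is *identifiable in the limit from polynomial time and data* if some polynomial-time learner maps every sample to a compatible member of $\mathbf R$ and has the following property. Every $R\in\mathbf R$ has a sample $CS$, of size polynomial in that of $R$, such that the learner returns a representation equivalent to $R$ on every sample for $L(R)$ containing $CS$.

The next criterion asks for much less.

**Definition 2.** A class $\mathbf R$ is *identifiable by $\mathbf H$ up to a given length from data $q$* if some polynomial-time learner maps $1^\ell$ and a sample to a member of $\mathbf H$ and has the following property. For every $R\in\mathbf R$ of size $s$ and every $\ell$, there is a sample $CS$ for $L(R)$ of size at most $q(s+\ell)$ such that, on every sample for $L(R)$ containing $CS$, the output agrees with $R$ on all strings of length at most $\ell$.

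When $\mathbf H$ is omitted it equals $\mathbf R$, and when $q$ is omitted it is some polynomial. Definition 1 implies Definition 2. Neither requires that $CS$ be computable. A learner *with advice* also receives a string of polynomial length that depends only on the length of its input.

We show first that a collapse of the polynomial hierarchy makes identification possible. The proof uses the simulation of queries by examples due to Goldman & Mathias (1996), with the sample also carrying witnesses for an NP oracle.

**Proposition 1.** *If $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$, then each of* **NFA**, **LIN** *and* **CFG** *is identifiable up to a given length, and* **ANFA** *is identifiable in the limit from polynomial time and data. If $\mathrm{PH}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, the same holds with advice.*

**Proof:** Let the target $R$ have size $s$. For each $i\le\ell$, its strings of length $i$ are recognised by a circuit of size polynomial in $s+i$.

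Consider the following query algorithm. It learns each of these circuits by Theorem 1(2), trying the size bounds $1,2,\dots$ with the corresponding time limits until an equivalence query succeeds. It then uses prefix search with a $\Sigma_2^p$ oracle to find a shortest encoding of a member of the class that agrees with all the circuits. The total time is polynomial in $s+\ell$. Under the hypothesis, SAT can replace both oracles.

Answer each equivalence query with the lexicographically least counterexample. This determines one run, say of $T$ steps. Let $CS$ contain the following strings, correctly labelled:

- the counterexamples of this run;
- one satisfying assignment for each satisfiable SAT query of this run;
- the string $0^T$.

On a sample $S$, the learner simulates the query algorithm for as many steps as the size of $S$. It answers an equivalence query with the least counterexample in $S$, and accepts the hypothesis if there is none. It declares a formula satisfiable exactly when some string of $S$ satisfies it. If the simulation does not finish, it returns a default representation.

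Suppose that $S$ is a sample for $L(R)$ containing $CS$. By induction on the queries, every answer equals the answer in the run above. The string $0^T$ lets the simulation finish, so the output is correct up to length $\ell$.

For **ANFA**, take $\ell$ to be the length of the longest positive example, or $0$ if there is none. Run the learner for **NFA**, and restrict its output to strings of length at most $\ell$ by a product with a counter. The result is acyclic. If it contradicts the sample, return the prefix tree of the positive examples instead. Add to $CS$ a longest string of the target, if the target is nonempty. This string has length less than $s$, so Definition 1 is satisfied.

In the nonuniform case, give the learner the advice for all oracle queries up to the length of its input. □

De la Higuera calls a class *polynomially characterisable* if its members can be assigned samples of polynomial size so that, of any two inequivalent members, at least one contradicts the sample of the other. All his lower bounds refute this property.

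**Proposition 2.** **ANFA** *is polynomially characterisable.*

**Proof:** In the preceding proof, answer the complexity oracles by exhaustive search, counting each call as one step. The learner is now slow, but it has characteristic sets of polynomial size without any assumption. If two inequivalent automata were both compatible with both of their characteristic sets, the union of these sets would force two inequivalent outputs. □

A lower bound for **ANFA** must therefore use the running time of the learner. By Proposition 1, an unconditional one would separate P from NP.

## 4. Nonpolynomially identifiable finite languages

Our main result is a near converse of Proposition 1.

**Theorem 2.** *Let $\mathbf H$ be a decomposable class, and let $q(x)\ge x$ be nondecreasing and time-constructible. Suppose that* **ANFA** *is identifiable by $\mathbf H$ up to a given length from data $q$. Then, for some constant $c$, instances of $\mathrm{QSAT}_2$ of size $m$ can be decided by a zero-error randomised algorithm with an NP oracle in expected time $q(m^c)^c$.*

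We construct a language from a circuit $\varphi$, show how to recover a solution of $\varphi$ from a grammar for that language, and then apply the learner.

### The language

Fix $\varphi$ and an integer $d\ge1$. Every object in this construction is computable in time polynomial in $|\varphi|+d$.

**Lemma 2.** *There are $t>d$, polynomial in $n+d$, and a polynomial-time map $\kappa:\{0,1\}^n\to\mathbb F_2^t$ with the following property. For every matrix $\Delta\in\mathbb F_2^{t\times t}$ of rank at least $t-d$, the set*
$$\mathrm{Keys}(\Delta)=\{z:\Delta\kappa(z)=0\}$$
*has at most $d$ elements and can be listed in polynomial time.*

The proof is in the Appendix.

Call $\Delta$ *refuted* if its rank is at least $t-d$ and $\mathrm{Keys}(\Delta)$ contains no solution of $\varphi$. A refuted matrix is nonzero. Being refuted is an NP property: list the keys, and guess for each key $z$ an $x$ with $\varphi(z,x)=0$. The Cook–Levin construction therefore gives a 3-CNF formula $\psi(\Delta,y)$, with $y\in\mathbb F_2^a$ and $a\ge1$, such that
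$$\Delta\text{ is refuted}\iff \psi(\Delta,y)\text{ holds for some }y.$$

Our strings consist of $d+1$ *key groups* of $t$ blocks each, followed by one *proof group* of $(d+1)a$ blocks. The total number of blocks is $\beta=(d+1)(t+a)$. Apply Theorem 1(4) with
$$\mu=\max\{t,(d+1)a\},\qquad \varepsilon=\frac1{48\beta}.$$
By repeating the sequence we may assume $M\ge4$. Each block has $M$ bits, so the strings have length $N=\beta M$.

In a group of $\tau$ blocks, the *value* of a block $x_1\cdots x_M$ is $\sum_px_pv_p$, truncated to its first $\tau$ coordinates. We need one property of these vectors:

$$\text{any }2\varepsilon M\text{ or more of the truncated vectors span a subspace of density at least }\varepsilon\text{ in }\mathbb F_2^\tau.\tag{1}$$

Indeed, the indicator function of a subspace $V$ of density $\rho$ is $\rho\sum_{h\in V^\perp}(-1)^{h\cdot v}$. Hence $V$ contains at most a fraction $\rho+\varepsilon$ of the sequence, which gives (1).

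For $w\in\{0,1\}^N$ and $0\le j\le d$, let $\Delta_j(w)$ be the matrix whose rows are the values of the blocks in key group $j$. Write the sum of the values in the proof group as $(y_0(w),\dots,y_d(w))$, with each $y_j(w)\in\mathbb F_2^a$. Define the following subsets of $\{0,1\}^N$:

$$
\begin{aligned}
A&=\{w:\text{for some }j,\ \Delta_j(w)\ne0\text{ and }\psi(\Delta_j(w),y_j(w))\text{ is false}\},\\
B&=\{w:\Delta_j(w)=0\text{ for all }j\},\\
L&=A\cup B.
\end{aligned}
$$

Membership in $L$ can be decided in polynomial time without knowing a solution of $\varphi$. The set $B$ is a linear space, so it can be sampled uniformly in polynomial time.

**Lemma 3.** *If $\varphi$ has a solution, then $L$ is accepted by an acyclic automaton of size polynomial in $|\varphi|+d$.*

**Proof:** Every entry of $\Delta_j(w)$ and of $y_j(w)$ is the parity of a fixed set of positions. The set $A$ is a union indexed by $j$, an entry of $\Delta_j$ and a clause of $\psi$. Each term requires the entry to be $1$ and the clause to be false. It prescribes at most four parities, so it has a deterministic automaton with $N+1$ levels of at most 16 states.

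Let $z$ be a solution, and put
$$C_z=\{w:\Delta_j(w)\kappa(z)=0\text{ for all }j\}.$$
This prescribes one parity inside each key block. These parities can be checked one after another, with two states per level.

It remains to show that $A\cup C_z=L$. Clearly $B\subseteq C_z$. If $w\notin L$, then some $\Delta_j(w)$ is nonzero and satisfies $\psi$ together with $y_j(w)$. That matrix is refuted, so $z$ is not one of its keys. Hence $w\notin C_z$. □

### Recovering a solution from a grammar

A *piece* of a derivation tree is either a subtree, or a subtree with one proper subtree removed. We identify the leaves of the tree with positions.

**Lemma 4.** *Given a derivation tree on the $N$ positions, one can find in polynomial time pairwise disjoint pieces, one for each block, such that the piece of each block contains between $2\varepsilon M$ and $M/2$ positions of that block.*

**Proof:** Put $\theta=M/4$. Call a node *heavy* if its subtree has more than $\theta$ leaves, and *light* otherwise. The root is heavy and the leaves are light.

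Suppose that $f$ heavy nodes have no heavy child. Their subtrees are disjoint, so $f<N/\theta$. Each has at most $2\theta$ leaves, and we take each as a piece.

There are $f-1$ nodes with two heavy children. The nodes with exactly one heavy child therefore form at most $2f-1$ maximal chains. Each node of a chain carries a light subtree. Cut each chain into segments, closing a segment as soon as its light subtrees have more than $\theta$ leaves in total. A segment together with its light subtrees is a piece with at most $2\theta$ leaves. At most one segment per chain has $\theta$ leaves or fewer.

We have partitioned the leaves among fewer than $3N/\theta=12\beta$ disjoint pieces, each with at most $M/2$ leaves.

Join a block to a piece if they share at least $2\varepsilon M=M/(24\beta)$ positions. At least $M/2$ positions of each block lie in pieces joined to it. Any $i$ blocks are therefore joined to at least $i$ pieces. By Hall's theorem there is a matching that covers all blocks, and it can be found in polynomial time. □

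**Proposition 3.** *There is a deterministic polynomial-time algorithm* Trace *whose input is $\varphi$, $1^d$, a decomposable grammar $G$ on $N$ positions with $g$ nonterminals, and a string $w\in B$. It either gives up or returns a list of at most $d$ strings in $\{0,1\}^n$. Moreover:*

1. *For every $G$, it gives up on at most a fraction $2^{13}g^2\beta^3\,2^{-d}$ of the strings $w\in B$.*
2. *If $L(G)=L$ and it does not give up, then the list contains a solution of $\varphi$.*

**Proof:** A *site* is a triple $(X,Y,b)$, where $X$ is a nonterminal, $b$ is a block, and $Y$ is either absent or a nonterminal with $\langle Y\rangle\subset\langle X\rangle$. Put $P=\langle X\rangle\setminus\langle Y\rangle$, taking $P=\langle X\rangle$ if $Y$ is absent, and put $K=P\cap b$. We require of a site that $2\varepsilon M\le|K|\le M/2$.

For a site and a string $w$, consider the derivations from $X$ that leave exactly one node unexpanded, labelled $Y$. If $Y$ is absent, consider complete derivations instead. Each assigns bits to $P$. Among them keep those that agree with $w$ on $P\setminus K$, and let $F\subseteq\{0,1\}^K$ be the set of their assignments to $K$. Note that $F$ depends only on bits of $w$ outside $b$. Put
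$$D=\Big\{\sum_{p\in K}(\xi_p+w_p)v_p:\ \xi\in F\Big\},$$
where positions are numbered within $b$ and vectors are truncated as for $b$. This is the set of changes that these derivations make to the value of $b$.

*The algorithm.* Trace performs five steps.

1. Parse $w$. If $w\notin L(G)$, return the empty list.
2. Apply Lemma 4 to a derivation of $w$. The piece of each block $b$ determines a site, and hence a set $D_b$ containing $0$.
3. In each group, go through the blocks in order. Choose $\delta_b\in D_b$ outside the span of the vectors already chosen in that group. If there is no such vector, put $\delta_b=0$.
4. Give up if, in some group of $\tau$ blocks, the chosen vectors span a space of dimension less than $\tau-d$.
5. Find $j$ such that the span $V\subseteq(\mathbb F_2^a)^{d+1}$ obtained in the proof group projects onto the whole of component $j$. Let $\Delta$ have as rows the vectors chosen in key group $j$. Return $\mathrm{Keys}(\Delta)$.

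The index in step 5 exists: if all $d+1$ projections were proper, $V$ would have codimension at least $d+1$. By Lemma 2 the list has at most $d$ elements.

*Running time.* Parsing is dynamic programming over the nonterminals in order of increasing scope. For step 3, take a basis of the orthogonal complement of the current span. For each basis vector $h$ we must search for $\delta\in D_b$ with $h\cdot\delta=1$. The quantity $h\cdot\delta$ is a sum of contributions from single positions, so it is additive across rules $X\to YZ$. The same dynamic programming therefore applies. For each nonterminal and each parity, it stores one complete derivation and one derivation with the unexpanded node, whenever such derivations exist and agree with $w$ outside $K$.

*Proof of (1).* Let $w$ be uniform in $B$. Its blocks are independent. Fix a site. We claim that every value of $w|_K$ has probability at most $2^{-|K|}/\varepsilon$.

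This is clear for a proof block, which is uniform. A key block is uniform among the at least $2^{M-t}$ blocks of value zero. At least $M/2$ of its positions lie outside $K$, so by (1) their vectors span a space with at least $\varepsilon2^t$ elements. An assignment to $K$ thus has at most $2^{M-|K|}/(\varepsilon2^t)$ completions of value zero, which proves the claim.

Call $w$ *bad* if, for some site, $w|_K\in F$ and $F$ has density less than $2^{-d}/\varepsilon$. For one site, conditioning on the bits outside $b$ shows that this has probability at most $2^{-d}/\varepsilon^2$. There are at most $2g^2\beta$ sites. Hence
$$\Pr[w\text{ is bad}]\le2g^2\beta\,(48\beta)^2\,2^{-d}\le2^{13}g^2\beta^3\,2^{-d}.$$

Suppose that $w\in L(G)$ is not bad. Each site selected in step 2 has $w|_K\in F$, so its set $F$ has density at least $2^{-d}/\varepsilon$. A surjective affine map does not decrease density. Thus $D_b$ has density at least $2^{-d}/\varepsilon$ in the span of the vectors indexed by $K$. By (1), it has density at least $2^{-d}$ in $\mathbb F_2^\tau$.

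If step 3 finds a new vector for every block of a group, their span has dimension $\tau$. Otherwise the span contains some $D_b$, and so has dimension at least $\tau-d$. In neither case does Trace give up.

*Proof of (2).* Let $L(G)=L$. Then $w\in L(G)$, so Trace reaches step 5. Suppose that $\mathrm{Keys}(\Delta)$ contains no solution. Then $\Delta$ is refuted, and $\psi(\Delta,y)$ holds for some $y$.

By the choice of $j$, there is a set of proof blocks whose vectors $\delta_b$ add up to $y+y_j(w)$ in component $j$. For each of these blocks, and for each block of key group $j$, replace its piece by a derivation that realises $\delta_b$. The pieces are disjoint and their boundary nonterminals are preserved. We therefore obtain a derivation of some $w'\in L(G)$.

Each replacement changes bits only in its own block. Consequently
$$\Delta_j(w')=\Delta\ne0,\qquad y_j(w')=y,\qquad \Delta_i(w')=0\ \text{ for }i\ne j.$$
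The string $w'$ lies in neither $A$ nor $B$, which contradicts $L(G)=L$. □

### Applying the learner

A characteristic set for $L$ would now yield a solution of $\varphi$. We have no direct way to find such a set, so we use the fact that all its supersets must work as well.

**Proof of Theorem 2:** Let $\varphi$ have size $m\ge\max\{n,2\}$. Put $d=m$ and $r=2d$. Call a string *good* if it is a prefix of a solution. We construct a procedure for the following task:

> Given distinct strings $\pi_1,\dots,\pi_r$ of the same length, at most $n$, return an index $i$ such that, if any of the strings is good, some string other than $\pi_i$ is good.

This procedure suffices. Start from the empty prefix. At each of $n$ levels, extend every retained prefix by $0$ and by $1$, and use the procedure to discard prefixes until fewer than $r$ remain. If $\varphi$ has a solution, a good prefix is always retained. At the last level, test the remaining strings with the NP oracle. The procedure is called at most $nr$ times.

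*Preparation.* Let $\varphi'(z,x)$ be the conjunction of $\varphi(z,x)$ and the statement that $z$ extends some $\pi_i$. Construct $N$, $B$ and $L$ from $\varphi'$ and $d$. There is a constant $c_0$ such that $N$ plus the size bound of Lemma 3 is at most $m^{c_0}$. Put $Q=q(m^{c_0})$.

For a set $W$ of strings, define $G(W)$ as follows. Label $W$ according to $L$, run the learner with $\ell=N$, and convert its output into a decomposable grammar on $N$ positions. If $W$ has size at most $rQ$, this takes time polynomial in $Q$, and $G(W)$ has at most $Q^{c_1}$ nonterminals for a constant $c_1$.

If $2^m<2^{14}Q^{2c_1+3}$, we decide $\varphi$ at the outset by testing every $z$ with the oracle, in time polynomial in $Q$. Otherwise, since $\beta\le Q$, Proposition 3(1) shows that on each such grammar Trace gives up with probability at most $1/2$.

If $\varphi'$ has a solution, then Lemma 3 and Definition 2 provide a set $W^*$ of size at most $Q$ such that
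$$L(G(W^*\cup U))=L\quad\text{for every finite set }U.\tag{2}$$

*The procedure.* Encode sets of size at most $Q$ by strings of $u=O(Q)$ bits, so that every code denotes such a set and every such set has a code. Maintain collections $\mathcal P_1,\dots,\mathcal P_r$ of codes, each initially $\{0,1\}^u$. Repeat the following round.

1. If some $\mathcal P_i$ is empty, return $i$.
2. Draw $W_1\in\mathcal P_1,\dots,W_r\in\mathcal P_r$ and $w\in B$, uniformly and independently. Put $U_i=\bigcup_{j\ne i}W_j$.
3. For each $i$, remove from $\mathcal P_i$ every $W$ such that Trace, run on $\varphi'$, $1^d$, $G(W\cup U_i)$ and $w$, returns a list containing no extension of $\pi_i$.

A code on which Trace gives up is retained. The collections are stored implicitly, as the lists of tests applied so far. After $T$ rounds each collection is described by a circuit of size polynomial in $T$ and $Q$. Step 1 is thus carried out by the NP oracle, and step 2 by Theorem 1(3).

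*Correctness.* Returning $i$ is wrong only if $\pi_i$ is the unique good string among $\pi_1,\dots,\pi_r$. In that case $\varphi'$ has solutions, and they all extend $\pi_i$. By (2) and Proposition 3(2), the codes of $W^*$ are never removed from $\mathcal P_i$. So $i$ is never returned, whatever the random choices.

*Running time.* Condition on the state at the start of a round in which no collection is empty. Let $\rho_i$ be the fraction of $\mathcal P_i$ removed in this round. Since $W_i$ is uniform in $\mathcal P_i$ and independent of $(U_i,w)$,
$$\mathbb E[\rho_i]=\Pr\big[\text{on }G(W_1\cup\dots\cup W_r)\text{ and }w,\text{ Trace returns a list with no extension of }\pi_i\big].$$

For all $i$, these events concern the same execution of Trace. With probability at least $1/2$ that execution returns a list. The list has at most $d$ elements, so it contains no extension of at least $r/2$ of the prefixes. Therefore $\sum_i\mathbb E[\rho_i]\ge r/4$.

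The product $\prod_i|\mathcal P_i|$ is multiplied in this round by
$$\prod_i(1-\rho_i)\le1-\max_i\rho_i\le1-\frac1r\sum_i\rho_i,$$
whose expectation is at most $3/4$. The probability that all collections are still nonempty after $T$ rounds is thus at most $2^{ru}(3/4)^T$. Round $T$ has expected cost polynomial in $T$ and $Q$, so the total expected time is polynomial in $Q$. □

**Corollary 1.** *Consider the following statements.*

1. **ANFA** *is identifiable in the limit from polynomial time and data.*
2. **NFA** *is identifiable up to a given length.*
3. **LIN** *is identifiable up to a given length.*
4. **CFG** *is identifiable up to a given length.*
5. **ANFA** *is identifiable up to a given length by some decomposable class.*

*Each statement follows from $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$ and implies $\mathrm{PH}=\mathrm{ZPP}^{\mathrm{NP}}$. For learners with advice, each is equivalent to $\mathrm{PH}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.*

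**Proof:** An automaton has an equivalent linear grammar of polynomial size. By Lemma 1, each of the first four statements therefore implies the fifth. Proposition 1 gives the sufficient conditions.

By Theorem 2, the fifth statement gives $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. Since $\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Sigma_2^p\cap\Pi_2^p$, the hierarchy collapses to $\mathrm{ZPP}^{\mathrm{NP}}$.

If the learner uses advice, give the algorithm of Theorem 2 the advice for all of the polynomially many input lengths that it uses. Truncate and repeat the algorithm until its probability of not answering is smaller than the reciprocal of the number of instances of the given length. One random string then works for all these instances, so $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.

This inclusion extends to PH by induction on the levels. The class $\mathrm P^{\mathrm{NP}}/\mathrm{poly}$ is closed under complement, and an existential quantifier applied to it gives a language in $\Sigma_2^p/\mathrm{poly}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. □

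The usual relaxations of the data bound do not affect this result. For the right-linear grammar of an acyclic automaton, the thickness, the length of the longest string, and the size of a set containing one string for each useful rule are all polynomial in the size of the automaton.

A stronger assumption gives a stronger bound on the data.

**Corollary 2.** *Suppose that, for some $\delta>0$, $\mathrm{QSAT}_2$ has no zero-error algorithm with an NP oracle and expected time $2^{O(m^\delta)}$. Then there is $\eta>0$ such that* **ANFA** *is not identifiable up to a given length by any decomposable class from data $2^{O((s+\ell)^\eta)}$.*

**Proof:** The constant $c_0$ in the proof of Theorem 2 does not depend on the learner. Take a positive rational $\eta\le\delta/c_0$. Then $Q=2^{O(m^\delta)}$, and the algorithm runs in expected time polynomial in $Q$. □

For comparison, data $2^{O(\ell)}$ always suffice, since the sample can list every string of length at most $\ell$.

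## 5. Conclusion

For nondeterministic automata, linear grammars and context-free grammars, long separating strings are only one obstacle to polynomial identification. A second, computational obstacle remains for finite languages of short strings. There small characteristic sets exist, but no efficient learner with decomposable hypotheses has such sets unless the polynomial hierarchy collapses. Under the same assumption, **ANFA** shows that de la Higuera's necessary condition, polynomial characterisability, is not sufficient.

For learners with advice the required assumption is determined exactly. For uniform learners it is determined up to the difference between $\mathrm P^{\mathrm{NP}}$ and $\mathrm{ZPP}^{\mathrm{NP}}$, and closing this gap remains open.

## Appendix

**Proof of Lemma 1:** Automata and context-free grammars convert in polynomial time to context-free grammars with at most two nonterminals on each right-hand side. It is therefore enough to treat **MCFG**$_k$.

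Create an item for each nonterminal and each tuple of pairwise disjoint, possibly empty intervals of $\{1,\dots,N\}$, with one interval per component. The scope of the item is the union of its intervals. Also create an item for each bit at each position. The start item consists of the start symbol and the full interval.

Instantiate every rule in all ways in which its concatenations match the intervals. Each rule has $(N+1)^{O(k^2)}$ instances. Since each component is used exactly once, the scopes on the right-hand side partition the scope on the left. By induction on derivations, an item generates exactly the assignments that spell, on its intervals, a tuple generated by its nonterminal.

Now proceed as for Chomsky normal form. Determine which items of empty scope have a derivation, erase their occurrences, and delete the rules that use the others. Eliminate unit rules. Split longer rules into binary ones, giving each new nonterminal the union of the scopes that it replaces. For fixed $k$, all steps take polynomial time. □

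**Proof of Lemma 2:** Regard a string $\pi$ of length at most $n$ as the polynomial $\sum_i\pi_iX^{i-1}$ over $\mathbb F_2$. Let $e(\pi)$ list the coefficients of $1,\pi,\pi^2,\dots,\pi^d$, using $nd$ coefficients for each power. Any $d+1$ distinct strings of the same length give a nonsingular Vandermonde matrix over the field $\mathbb F_2(X)$. Their vectors $e(\pi)$ are therefore linearly independent over $\mathbb F_2$.

Put
$$\kappa(z)=\big(e(z_1),e(z_1z_2),\dots,e(z_1\cdots z_n)\big),\qquad t=n^2d(d+1).$$
If $\Delta$ has rank at least $t-d$, the projection of $\ker\Delta$ on the $i$-th component has dimension at most $d$. It thus contains $e(\pi)$ for at most $d$ strings $\pi$ of length $i$. The prefix of length $i$ of every key is among them.

To list the keys, extend prefixes one bit at a time, keeping those whose vector lies in the corresponding projection. This is tested by Gaussian elimination, and at most $d$ prefixes survive each level. Finally, test $\Delta\kappa(z)=0$ for the surviving strings of length $n$. □
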